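# Shape-Preserving Control Polygons for Mixed Bernstein-Fourier Trajectories over a Full Period

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed Bernstein-Fourier trajectory adds the first $n$ harmonics of the planning horizon to a polynomial of degree $m$. Its usual coefficients do not form a control polygon, so they do not confine it the way Bernstein coefficients confine a polynomial. This paper asks whether a change of basis repairs this. For $n\ge1$, we prove that the mixed space has a normalized totally positive basis on the whole horizon if and only if $m\ge 2n+1$. We then determine how tight the best such basis is on two test curves. For the unit circle traversed at the highest frequency, the largest modulus $R$ of a control point occurs at the middle of the polygon. As $m\to\infty$, uniformly in $1\le n<m/2$,
$$\log R\sim n\theta\cot\frac\theta2+(m-2n)\log\sin\frac\theta2,\qquad \frac{\sin\theta}{\theta}=\frac{2n}{m}.$$
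Thus $R=e^{2n+o(n)}$ at the threshold, and $R\to1$ exactly when $n^2/m\to0$. For a parabola, the overshoot of the polygon is asymptotically between $8/\pi^2$ and $1$ times its value for polynomials of the same dimension. For controllable linear systems with harmonic forcing and strictly feasible convex constraints, the basis yields a transcription that is feasible at every instant and whose optimal value converges.

## I. Introduction

Trajectories of autonomous vehicles must respect actuator limits and obstacles at all times, while an optimizer can check only finitely many conditions. Bernstein polynomials bridge this gap geometrically. A polynomial curve lies in the convex hull of its control points, and it crosses a hyperplane no more often than its control polygon does. The first of these properties is central to Bernstein methods for motion planning [2, 3].

For missions with periodic behavior, Mudrik, Kragelund, and Kaminer [1] add a Fourier series whose period is the planning horizon. A related Fourier-polynomial method appears in [4]. Sines and cosines change sign, so the combined coefficients are no longer control points, and [1] enforces the constraints at sample nodes, up to a tolerance. This leaves a question. Does the mixed space have some other basis with the geometric properties of the Bernstein basis, and if so, how closely does its polygon follow a periodic motion?

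Bases with these properties are called normalized totally positive. Their general theory is due to Carnicer and Peña [5], Carnicer, Mainar, and Peña [6], and Mazure [7]. Trigonometric polynomials alone have no such basis even on half a period [8]. On intervals shorter than a period, the criterion of [6, 7] gives one for every mixed space with $m\ge1$. The full period is the delicate case.

For a single harmonic, [6] shows that a cubic polynomial part is the least that allows a whole circle, and [9] expresses the admissible interval lengths through Bessel zeros. For several frequencies, these lengths are generally found numerically [10]. Novak's nonvanishing theorem for the Harish-Chandra/Itzykson-Zuber integral [11] implies existence once $m/n$ exceeds an unspecified large constant. We know of no exact criterion on a full period for an arbitrary number of harmonics, and of no estimate of the resulting polygons as both orders grow.

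Our results concern the consecutive harmonics $1,\dots,n$ on one period. First, we show that the basis exists precisely when $m\ge2n+1$. Next, we compare it with the classical Bernstein basis of degree $m-1$, which gives convergence bounds independent of $n$. We then find exact formulas and uniform asymptotics for the size of the polygons of the highest harmonic and of a parabola. Finally, we apply the basis to linear motion planning problems with convex constraints.

The third step is the main one. The control points of the circle are values of numerators of rational interpolants of $e^s$ at points whose modulus can be proportional to the degree. The asymptotic theory of Claeys and Wielonsky [12] requires slower growth of the points. We instead show that the arguments of these values satisfy a nonlinear five-point equation with a maximum principle. This locates the largest control point, which real orthogonal polynomials then evaluate.

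Section II collects the background, and Sec. III develops the basis. Section IV treats motion planning, Sec. V evaluates the formulas, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Mathematical Background

Functions are defined on $[0,1]$, zeros are counted with multiplicity, and $D=d/dt$. We write $W_f$ for the modulus of continuity of $f$, and $a\sim b$ if $a/b\to1$. Let $\mathbb P_m$ be the polynomials of degree at most $m$. The mixed space is
$$\mathcal V_{m,n}=\mathbb P_m+\operatorname{span}\{\cos 2\pi jt,\ \sin 2\pi jt:1\le j\le n\}.$$
Its dimension is $d+1$, where $d=m+2n$. The orders $m$ and $n$ are called $n_B$ and $n_F$ in [1].

### A. Shape-Preserving Bases

A basis $(u_0,\dots,u_d)$ is *normalized totally positive* (NTP) if $\sum_k u_k=1$ and every matrix $(u_k(t_j))$ with increasing $t_j$ has only nonnegative minors. A *Bernstein basis* $(B_0,\dots,B_d)$ is a basis of nonnegative functions with sum $1$ in which $B_k$ vanishes to order exactly $k$ at $0$ and exactly $d-k$ at $1$. A space has at most one Bernstein basis. The *control points* of $v$ are the coefficients in $v=\sum_k c_k(v)B_k$. They are defined componentwise for vector or complex $v$.

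A space is *extended Chebyshev* if each nonzero element has fewer zeros in $[0,1]$ than the dimension of the space.

**Lemma II.1** (see [6, 7] for (a) and [5] for (b)). Let $U$ be a finite-dimensional space of smooth functions containing the constants.

(a) If $DU$ is extended Chebyshev, then $U$ has a Bernstein basis, and this basis is NTP.

(b) If $U$ has an NTP basis, then it has an NTP basis $(B_k)$, called its normalized B-basis, such that
$$\inf\{B_j(t)/B_k(t):B_k(t)\ne0\}=0\qquad(j\ne k).$$
The coefficients of any $v\in U$ in this basis are convex combinations of its coefficients in any other NTP basis, with weights independent of $v$.

The next fact is also standard.

**Lemma II.2** (Dimension Elevation). Let $U\subset\tilde U$ have Bernstein bases, with $\dim\tilde U=\dim U+1$. Then each $\tilde c_k$, restricted to $U$, is a convex combination of $c_{k-1}$ and $c_k$, with out-of-range terms omitted.

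*Proof.* By its orders of vanishing, $B_k$ is a combination of $\tilde B_k$ and $\tilde B_{k+1}$. Its signs near the endpoints make both coefficients positive. Expanding the constant $1$ shows that the weights sum to one. ∎

### B. Padé Approximants of the Exponential

For $k,l\ge0$, set
$$\Pi_{k,l}(s)=\sum_{r=0}^{k}\frac{\binom kr}{\binom{k+l}{r}}\frac{s^r}{r!}.\tag{1}$$
The $k$th classical Bernstein coefficient of $p\in\mathbb P_{k+l}$ is $\Pi_{k,l}(D)p(0)$.

**Lemma II.3** (see [13]). We have $\Pi_{k,l}(s)-\Pi_{l,k}(-s)e^s=O(s^{k+l+1})$ at $s=0$. Every zero of $\Pi_{k,l}$ has modulus greater than $0.278(k+l)$, and hence greater than $(k+l)/4$.

## III. Bernstein Basis of the Mixed Space

This section determines when the basis exists and how well its control points describe a curve.

### A. Existence of the Basis

It is useful to scale the frequencies. For $0\le L\le1$, let $\mathcal V^L_{m,n}$ be the kernel of
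$$D^{m+1}\prod_{j=1}^n\big(D^2+(2\pi jL)^2\big).$$
This family joins $\mathcal V^0_{m,n}=\mathbb P_d$ to $\mathcal V^1_{m,n}=\mathcal V_{m,n}$.

**Lemma III.1.** Let $m,n\ge0$, and let $Z$ be a multiset of $m+2n+1$ points of $[0,1]$. If $L=1$, assume that one of the endpoints occurs at most $m$ times in $Z$. Then the only $v\in\mathcal V^L_{m,n}$ vanishing on $Z$ is $v=0$.

*Proof.* Lower each multiplicity by one, and insert a Rolle point between consecutive distinct points. This gives a multiset, smaller by one, on which $Dv$ vanishes. The inserted points are interior.

After $m$ steps, $D^mv$ has $2n+1$ zeros, and they omit an endpoint if $L=1$. For $L>0$, they lie in a half-open period of $D^mv$, a trigonometric polynomial of degree at most $n$. For $L=0$, we have $D^mv\in\mathbb P_{2n}$. In both cases $D^mv=0$. Thus $v$ is a polynomial of degree less than $m$ with more than $m$ zeros. ∎

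**Theorem III.2** (Existence). Let $n\ge1$. The space $\mathcal V_{m,n}$ has an NTP basis on $[0,1]$ if and only if
$$m\ge 2n+1.\tag{2}$$
In that case, its normalized B-basis is a Bernstein basis.

*Proof.* Assume (2). A multiset of $m+2n$ points cannot contain both endpoints $m$ times. By Lemma III.1, $D\mathcal V_{m,n}=\mathcal V_{m-1,n}$ is extended Chebyshev, and Lemma II.1(a) applies.

Conversely, let $(B_k)$ be the normalized B-basis. For $j>k$, total positivity makes $B_j/B_k$ nondecreasing. Its infimum is zero, so it tends to zero at $t=0$. The orders of vanishing of the analytic functions $B_k$ at $0$ therefore increase strictly with $k$. They are at most $d$, because the $B_k$ solve a linear differential equation of order $d+1$. Hence $B_k$ has order $k$ at $0$, and likewise order $d-k$ at $1$. In particular $B_0(0)\ne B_0(1)$, so $m\ge1$.

For $1\le k\le d$, put $G_k=B_k+\dots+B_d$. Then $DG_k$ has exact orders $k-1$ and $d-k$ at the endpoints, and these $d$ functions form a basis of $\mathcal V_{m-1,n}$. That space contains $\sin^{2n}\pi t$, which has order $2n$ at both endpoints. Its expansion can involve only indices with $k-1\ge2n$ and $d-k\ge2n$. Hence $d\ge4n+1$, which is (2). ∎

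From now on, $n\ge1$ and (2) holds, and $B_k$, $c_k$ refer to this basis.

**Remark 1.** The basis is computed by Hermite interpolation: $G_k$ has $k$ zeros at $0$, and $1-G_k$ has $d+1-k$ zeros at $1$. By uniqueness, $B_k(1-t)=B_{d-k}(t)$. The orders of vanishing also show that $DB_k$ is a combination of $B_{k-1}$, $B_k$, and $B_{k+1}$. Differentiation is therefore tridiagonal in this basis.

### B. Comparison and Convergence

Enlarging a space need not replace control points by convex combinations of the old ones [14]. For $\mathbb P_{m-1}\subset\mathcal V_{m,n}$, it does. Write $M=m-1$.

**Theorem III.3.** There are weights $\rho_{kj}\ge0$, with $\sum_{j=0}^M\rho_{kj}=1$ and $\rho_{kj}=0$ unless $k-2n-1\le j\le k$, such that
$$c_k(v)=\sum_{j=0}^M\rho_{kj}\,\Pi_{j,M-j}(D)v(0)\tag{3}$$
for all $v\in\mathbb P_M$. If $k\le d/2$, then (3) holds for all $v\in\mathcal V_{m,n}$.

*Proof.* Let $0<L<1$ and $\varphi(t)=\pi Lt+\pi(1-L)/2$, so that $0<\varphi<\pi$. For $0\le r\le2n+1$, define
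$$U_r=\{v:\ D^mv=(\sin\varphi)^{2n}\,p(\cot\varphi)\text{ for a polynomial } p \text{ with }\deg p<r\}.$$
These spaces increase one dimension at a time from $U_0=\mathbb P_M$ to $U_{2n+1}=\mathcal V^L_{m,n}$. Each $DU_r$ is extended Chebyshev by Rolle's theorem. Applying Lemma II.2 along the chain proves the first assertion for $\mathcal V^L_{m,n}$.

By Lemma III.1, the Hermite problems of Remark 1 are nonsingular for $0<L\le1$. The basis is therefore continuous in $L$, and we may let $L\to1$.

The derivatives of $v$ at $0$ up to order $k$ determine $c_k(v)$. Thus $c_k(v)=P(D)v(0)$ with $\deg P\le k$. If $k\le d/2$, then $k\le M$, and (3) on $\mathbb P_M$ forces $P=\sum_j\rho_{kj}\Pi_{j,M-j}$. ∎

**Corollary III.4.**

(a) Let $\xi_k=c_k(t)$ and $\mathcal Bf=\sum_kf(\xi_k)B_k$. For continuous $f$,
$$|\mathcal Bf-f|\le\tfrac54W_f(M^{-1/2}).$$

(b) If $\mathbf v$ has components in $\mathcal V_{m,n}$, then $c_k(\mathbf v)$ lies within $C_{\mathbf v}/M$ of the convex hull of the points $\mathbf v(j/M)$ with $0\le j\le M$ and $k-2n-1\le j\le k$. Here
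$$C_{\mathbf v}=\frac12\max_{t\in\{0,1\}}\sum_{r\ge0}\frac{\|\mathbf v^{(r+2)}(t)\|}{r!}.$$

*Proof.* (a) By (3), $\xi_k=\sum_j\rho_{kj}\,j/M$. For convex $f$, Jensen's inequality bounds $\mathcal Bf$ above by the classical Bernstein polynomial of $f$ of degree $M$; compare [15]. Since $\mathcal B$ fixes $1$ and $t$, this gives $\sum_k(\xi_k-t)^2B_k(t)\le1/(4M)$. Now use
$$|f(\xi)-f(t)|\le\big(1+M(\xi-t)^2\big)W_f(M^{-1/2}).$$

(b) Comparing $r$ draws with and without replacement gives
$$\Big|(j/M)^r-\tbinom jr\big/\tbinom Mr\Big|\le \frac{r(r-1)}{2M}.$$
For $r>M$, this remains true with the quotient read as zero. Inserting the Taylor series of $\mathbf v$ in (3) proves the claim for $k\le d/2$. Reflection gives the remaining indices. ∎

### C. Size of the Control Polygon

Corollary III.4(b) is useful for a fixed curve, but $C_{\mathbf v}$ grows exponentially with the frequency. To measure the polygon sharply, define
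$$R_{m,n}=\max_k\big|c_k(e^{2\pi i nt})\big|,\qquad \delta_{m,n}=\max_k c_k\big(t(1-t)\big)-\tfrac14 .$$
Thus $R_{m,n}$ is the radius that the control points certify for the fastest unit circle, and $\delta_{m,n}$ is their overshoot above a parabola. By Lemma II.1(b), no NTP basis of $\mathcal V_{m,n}$ gives smaller values. By Lemma II.2, both quantities are nonincreasing in $m$.

Let $\mu_n$ be the positive symmetric measure defined by
$$\int f\,d\mu_n=\sum_{|j|>n}\frac{w(1/j)}{j^2}f(1/j),\qquad w(x)=\prod_{r=1}^n(1-r^2x^2).$$
Let $p_N$ be its monic orthogonal polynomial of degree $N$, with zeros $x_1>\dots>x_N$. These zeros are symmetric about $0$, lie in the interior of the convex hull of the support, and are separated by mass points [16, Chap. III]. Hence
$$x_\nu<1/(n+\nu).\tag{4}$$

**Theorem III.5** (Extreme Control Points). Let $n\ge1$ and $m\ge2n+1$. The sequences $|c_k(e^{2\pi int})|$ and $c_k(t(1-t))$ are symmetric about $k=d/2$ and nondecreasing for $k\le d/2$. If $m$ is even and $N=m/2-n-1$, then
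$$\delta_{m,n}=\frac1{4\pi^2}\Big(\sum_{|j|>n}\frac1{j^2}-\sum_{\nu=1}^Nx_\nu^2\Big),\tag{5}$$
$$R_{m,n}=\binom{2n}{n}(1+\varepsilon)\prod_{\nu=1}^N(1-nx_\nu),\qquad 
\varepsilon=\frac{n^{2n+2}}{(2n)!}\int\frac{p_N(x)^2}{p_N(1/n)^2}\,\frac{d\mu_n(x)}{1-nx}>0 .\tag{6}$$
At the threshold,
$$\delta_{2n+1,n}=\delta_{2n+2,n},\qquad R_{2n+1,n}^2=R_{2n+2,n}^2+\Big(\frac{\pi n^{2n+1}}{n!^2}\Big)^2.\tag{7}$$

Appendix A contains the proof. These formulas lead to a single asymptotic law over the whole range in which the basis exists.

**Theorem III.6** (Asymptotic Size). Define $\theta\in(0,\pi)$ by $\sin\theta/\theta=2n/m$. As $m\to\infty$, uniformly in $1\le n<m/2$,
$$\log R_{m,n}\sim n\theta\cot\frac\theta2+(m-2n)\log\sin\frac\theta2,\tag{8}$$
$$\delta_{m,n}\sim\frac{2+2\cos\theta+\theta\sin\theta}{8\pi^2n}.\tag{9}$$
In particular, the following hold as $m\to\infty$.

(a) The quantity $\log R_{m,n}$ has exact order $n^2/m$. It is asymptotic to $2n$ if $m/n\to2$, and to $\pi^2n^2/(2m)$ if $m/n\to\infty$.

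(b) We have $2/\pi^2-o(1)\le d\,\delta_{m,n}\le1/4+o(1)$. The lower value is the limit if $m/n\to2$, and the upper value is the limit if $m/n\to\infty$.

Appendix B contains the proof.

**Remark 2.** In $\mathbb P_d$, the overshoot is asymptotic to $1/(4d)$. Exchanging polynomial degrees for harmonics therefore leaves its order unchanged, and improves its constant by at most about 19%.

## IV. Optimal Motion Planning Problem

This section uses the basis to impose convex constraints at all times on a linear system with periodic forcing.

### A. Problem Formulation

**Problem 1** (Problem $P$). Minimize $\int_0^1F(\mathbf x,\mathbf u)\,dt$ over $\mathbf x\in\mathcal C^1$ and $\mathbf u\in\mathcal C^0$, subject to
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf G\mathbf u+\mathbf w(t),\qquad \mathbf x(0)=\mathbf x_0,\qquad \mathbf x(1)=\mathbf x_f,\tag{10}$$
and $(\mathbf x(t),\mathbf u(t))\in\mathcal K$ for all $t\in[0,1]$.

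**Problem 2** (Problem $P_{m,n}$). Minimize the same cost over pairs with components in $\mathcal V_{m,n}$, subject to (10) and $(c_k(\mathbf x),c_k(\mathbf u))\in\mathcal K$ for $k=0,\dots,d$.

Denote the two infima by $J^*$ and $J_{m,n}$. If $\mathbf w$ has components in $\mathcal V_{m,n}$, Remark 1 turns the dynamics into block tridiagonal linear equations for the control points.

### B. Analysis

**Assumption 1.** The pair $(\mathbf A,\mathbf G)$ is controllable, $F$ is continuous, $\mathcal K$ is closed and convex, and $\mathbf w$ has components in $\mathcal V_{m_0,n_0}$ for some $m_0\ge0$ and $n_0\ge1$.

**Assumption 2.** Problem $P$ has a feasible pair with values in the interior of $\mathcal K$, and $J^*>-\infty$.

**Theorem IV.1** (Feasibility and Consistency). Under Assumptions 1 and 2, every feasible pair of Problem $P_{m,n}$ is feasible for Problem $P$. Moreover, $J_{m,n}\to J^*$ as $m\to\infty$, uniformly in $n_0\le n<m/2$.

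Appendix C contains the proof. No sample nodes or constraint tolerances are involved.

**Remark 3.** Theorem III.6 gives the price of this guarantee. The rotating input $\mathbf u=(\cos2\pi nt,\sin2\pi nt)$ passes the control point test for $\|\mathbf u\|\le u_{\max}$ exactly when $u_{\max}\ge R_{m,n}$. For fixed $u_{\max}>1$ and $n\to\infty$, the least degree that admits this input is asymptotic to $\pi^2n^2/(2\log u_{\max})$.

## V. Numerical Examples

The values below come from the preceding formulas.

### A. One Harmonic

Take $(m,n)=(3,1)$, the space studied in [6]. The control points of $e^{2\pi it}$ are
$$1,\qquad 1+i\Big(\frac{2\pi}3-\frac1\pi\Big),\qquad -\frac{\pi^2}3+i\pi,$$
followed by their conjugates in reverse order. Hence $R_{3,1}\approx4.55$. Formula (6) gives $R_{4,1}=\pi^2/3\approx3.29$ and $R_{6,1}=\pi^4/45\approx2.16$.

### B. Orders Used for Trajectory Generation

For even $m$, (4) and (6) give the nonasymptotic bound
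$$R_{m,n}\ge\binom{K+n}{n}\Big/\binom Kn,\qquad K=\lfloor(d-2)/4\rfloor .\tag{11}$$
The table applies it to the orders used in the search and observer examples of [1].

| $(m,n)$ | NTP basis | Lower bound (11) on $R_{m,n}$ | Leading term (8) of $\log R_{m,n}$ |
|---|---|---|---|
| $(40,10)$ | exists | 1959 | 9.5 |
| $(70,12)$ | exists | 617 | 8.2 |
| $(600,300)$ | does not exist | not defined | not defined |

The last pair misses (2) by one degree. In the other two cases, every NTP basis overstates the amplitude of the highest harmonic by a factor of more than 600.

## VI. Conclusions

With the harmonics $1,\dots,n$ on one full period, the mixed Bernstein-Fourier space has a shape-preserving basis exactly when $m>2n$. Tightness demands much more than existence: the radius certified for the highest harmonic tends to one only if $m/n^2\to\infty$. Formula (8) describes the entire transition between these two scales.

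The lower bounds concern a single NTP basis on the whole horizon. They do not restrict subdivision of the horizon, or nonnegative bases that are not totally positive. Sparse sets of harmonics, and the exact polygon size for the harmonics below the highest, are not treated here.

## Appendix A. Proof of Thm. III.5

Symmetry follows from Remark 1. We place the control points in a table of rational interpolants, compute its diagonal, and then prove monotonicity toward the diagonal.

**Step 1) The interpolation table.** Fix $L\in[0,1]$. A pair $(P,Q)$ of real polynomials has *type* $(k,l)$ if $\deg P\le k$ and $\deg Q\le l$, where a negative bound means the zero polynomial. It has *order* $r\ge2n+1$ if $P(s)-Q(s)e^s$ vanishes at the $r$ roots of
$$s^{r-2n}\prod_{j=1}^n\big(s^2+(2\pi jL)^2\big).$$
Testing on the functions $t^pe^{st}$ shows that this is equivalent to $P(D)v(0)=Q(D)v(1)$ on $\mathcal V^L_{r-2n-1,n}$.

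Let $k\ge0$ and $l>2n$. By Lemma III.1, the functionals $v^{(p)}(0)$, $p<k$, and $v^{(p)}(1)$, $p<l$, are independent on $\mathcal V^L_{k+l-2n-1,n}$. This gives the following statement, valid also for $n=0$.

> (U) If $k\ge0$ and $l>2n$, the only pair of type $(k-1,l-1)$ and order $k+l$ is zero.

Now let $k\ge0$ and $l\ge2n$. A dimension count gives a nonzero pair $(P_{k,l},Q_{k,l})$ of type $(k,l)$ and order $k+l+1$. By (U) for $(k,l+1)$, every such pair has $\deg P_{k,l}=k$. The pair is therefore unique up to scale.

If $l>2n$, then (U) for $(k+1,l)$ gives $\deg Q_{k,l}=l$. Moreover $P_{k,l}(0)=Q_{k,l}(0)\ne0$, since otherwise division by $s$ would contradict (U).

Normalize $P_{k,l}(0)=1$ for $l>2n$, and take $P_{k,2n}$ monic. The defining conditions are divided differences, so the pairs are continuous in $L\in[0,1]$. At $L=0$, they are positive multiples of the Padé pairs of Lemma II.3. Hence $P_{k,l}$ always has a positive leading coefficient, and for $l>2n$ the leading coefficient of $Q_{k,l}$ has sign $(-1)^l$.

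For $l>2n$, the following analogues of the Frobenius identities [17] hold, with positive constants $h,b,a$ depending on $(k,l)$:
$$\begin{aligned}
P_{k+1,l}-P_{k,l+1}&=h\,sP_{k,l},\\
P_{k+1,l}-P_{k,l}&=b\,sP_{k,l-1},\\
P_{k,l}-P_{k,l+1}&=a\,sP_{k-1,l}\qquad(k\ge1).
\end{aligned}\tag{12}$$
Indeed, each difference of pairs vanishes at $0$. After division by $s$, it has the type and order of the pair on the right. The leading coefficients of the $P$'s give $h,b>0$, and those of the $Q$'s give $a>0$.

At $L=1$, the pair $(s^k,s^k)$ has order $k+2n+1$, so
$$P_{k,2n}(s)=s^k\qquad(0\le k\le2n).\tag{13}$$
The functional $c_k$ is a combination of the derivatives up to order $k$ at $0$. It is also a combination of those up to order $d-k$ at $1$. Since $c_k(1)=1$, it follows that, at $L=1$,
$$c_k(v)=P_{k,d-k}(D)v(0)\qquad(k\le d/2).\tag{14}$$

**Step 2) The diagonal.** Let $L=1$, let $m$ be even, and put $k=d/2=N+2n+1$. Let $\mu_0$ have mass $j^{-2}$ at $1/j$ for each integer $j\ne0$, so that $\mu_n=w\mu_0$. Consider the interpolatory quadrature for $\mu_0$ on the $k-1$ nodes
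$$X=\{\pm1,\pm\tfrac12,\dots,\pm\tfrac1n\}\cup\{x_1,\dots,x_N\},$$
with weights $\Lambda_x$. Its node polynomial is a multiple of $wp_N$. By orthogonality, the rule is exact up to degree $2n+2N-1=m-3$.

Put $u=s/(2\pi i)$ and define the even polynomials
$$\Omega(u)=\prod_{x\in X}(1-ux),\qquad E(u)=\Omega(u)\Big(1-u^2\sum_{x\in X}\frac{\Lambda_x}{1-ux}\Big).$$
Both $E$ and $u\Omega$ have degree at most $k$, whether or not $0\in X$. The partial fraction expansion of the cotangent reads
$$\pi u\cot\pi u=1-u^2\int\frac{d\mu_0(x)}{1-ux}.$$
Exactness of the quadrature therefore gives $E=\Omega\,\pi u\cot\pi u+O(u^m)$.

Let $P=E+i\pi u\Omega$ and $Q=E-i\pi u\Omega$, which are real polynomials in $s$. Then
$$P-Qe^s=2ie^{i\pi u}\big(\pi u\,\Omega\cos\pi u-E\sin\pi u\big).$$
This vanishes to order $m+1$ at $0$, and it vanishes at $u=\pm1,\dots,\pm n$. Hence $P=P_{k,k}$. Expanding in $s$ gives
$$P_{k,k}'(0)=\frac12,\qquad P_{k,k}''(0)=\frac16+\frac1{4\pi^2}\sum_{x\in X}x^2 .$$
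Since $\sum_{j\ne0}j^{-2}=\pi^2/3$, the number $c_k(t(1-t))-\frac14$ equals the right side of (5).

At $u=n$, we obtain the real value
$$P_{k,k}(2\pi in)=E(n)=(-1)^n\binom{2n}n\,n^2\Lambda_{1/n}\prod_\nu(1-nx_\nu).\tag{15}$$
The Lagrange polynomial of the node $1/n$ is
$$\frac{n^{2n}}{(2n)!}\,\frac{w(x)}{1-nx}\,\frac{p_N(x)}{p_N(1/n)}.$$
Integrate it against $\mu_0$. The atom at $1/n$ contributes $n^{-2}$. In the remaining integral against $\mu_n$, orthogonality lets us replace $p_N(x)/p_N(1/n)$ by its square. Thus $n^2\Lambda_{1/n}=1+\varepsilon$, and the modulus of (15) is the right side of (6).

By (12) and (13), $P_{2n,2n+1}$ is $P_{2n+1,2n+1}$ with its leading term removed. That term has degree at least three, and its value at $u=n$ is the purely imaginary number $(-1)^ni\pi n^{2n+1}/n!^2$. So (5)–(7) will all follow once monotonicity is proved.

**Step 3) The parabola.** Keep $L=1$, and let $k<l$ with $l>2n$. The second identity in (12), together with (13), gives $P'_{k,l}(0)\le P'_{k+1,l}(0)$. Hence $P'_{k,l}(0)\le P'_{l,l}(0)=\frac12$.

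For $v=t(1-t)$, $k+1\le d/2$, and $l=d-k-1$, the first identity in (12) now yields
$$c_{k+1}(v)-c_k(v)=h\big(1-2P'_{k,l}(0)\big)\ge0.$$

**Step 4) An equation for the arguments.** Let $L$ vary again, and write $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. For $l\ge2n$, set
$$\omega=2\pi nL,\qquad z_{k,l}=P_{k,l}(i\omega),\qquad H_{k,l}=\langle z_{k,l},z_{k,l+1}\rangle .$$
We claim that $H_{k,l}>0$. This holds at $L=0$. Suppose that $H_{k,l}=0$ for some $L>0$. Then $z_{k,l+1}$ and $i\omega z_{k,l}$ are linearly dependent over $\mathbb R$. So a nontrivial real combination $P$ of $P_{k,l+1}$ and $sP_{k,l}$ vanishes at $\pm i\omega$. It is nonzero because their degrees differ.

The corresponding pair $(P,Q)$ has type $(k+1,l+1)$ and order $k+l+2$, so $Q(\pm i\omega)=0$ as well. Division by $s^2+\omega^2$ leaves a nonzero pair of type $(k-1,l-1)$ and order $k+l$ for $n-1$ harmonics. This contradicts (U) and proves the claim. It is here that we need the harmonic to be the highest one.

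For $l>2n$, the first identity in (12) also gives
$$\langle z_{k,l},z_{k+1,l}\rangle=H_{k,l}.\tag{16}$$
Choose $\phi_{k,l}=\arg z_{k,l}$ continuously in $L$, with value $0$ at $L=0$. Define
$$\alpha_{k,l}=\phi_{k+1,l}-\phi_{k,l}\quad(l>2n),\qquad \beta_{k,l}=\phi_{k,l}-\phi_{k,l+1}\quad(l\ge2n).$$
Their cosines never vanish, so these angles lie in $(-\pi/2,\pi/2)$.

From here on, $L=1$. For $l>2n$, the last two identities in (12) give
$$\tan\alpha_{k,l}=\frac{b\omega H_{k,l-1}}{H_{k,l}}>0\quad(k\ge0),\qquad \tan\beta_{k,l}=\frac{a\omega H_{k-1,l}}{H_{k,l}}>0\quad(k\ge1).$$
For $k\ge1$, the three identities together give $hz_{k,l}=az_{k-1,l}+bz_{k,l-1}$. Multiplying by $\overline{z_{k,l}}$ and taking imaginary parts, we find
$$aH_{k-1,l}\tan\alpha_{k-1,l}=bH_{k,l-1}\tan\beta_{k,l-1}.$$
Eliminating $a$ and $b$ yields
$$\tan\alpha_{k,l}\,\tan\beta_{k,l-1}=\tan\beta_{k,l}\,\tan\alpha_{k-1,l}\qquad(k\ge1,\ l>2n),\tag{17}$$
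with all four angles in $(0,\pi/2)$.

**Step 5) A maximum principle.** Equation (17) is invariant under translation of the indices. We compare $\phi$ with its diagonal translate, in a discrete form of the sliding method [18]. On the set $\{0\le k\le l,\ l\ge2n\}$, put
$$\Delta_{k,l}=\phi_{k+1,l+1}-\phi_{k,l}=\alpha_{k,l+1}-\beta_{k,l}\in(-\pi,\pi).$$
We claim that $\Delta\ge0$. On the boundary and at infinity, we have the following.

- If $k=0$, then $z_{0,l}=z_{0,l+1}=1$, so $\Delta_{0,l}=\alpha_{0,l+1}>0$.
- If $k=l$, then $z_{k,k}$ and $z_{k+1,k+1}$ are real by (13) and (15), so $\Delta_{k,k}=0$.
- If $l=2n$ and $k<2n$, then (13) gives $\Delta_{k,2n}\equiv\pi/2-\beta_{k+1,2n}$ modulo $2\pi$. The right side lies in $(0,\pi)$, so $\Delta_{k,2n}>0$.
- As $k+l\to\infty$ with $n$ fixed, (14) and Corollary III.4(b) give $z_{k,l}=e^{2\pi ink/(k+l)}+o(1)$ uniformly. Hence $\Delta_{k,l}\to0$.

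If the claim fails, $\Delta$ has a negative minimum, attained at finitely many points, all with $1\le k<l$ and $l>2n$. Choose one with the largest $k$. Comparison with its four neighbors gives
$$\alpha_{k+1,l+1}>\alpha_{k,l},\qquad \beta_{k+1,l}\ge\beta_{k,l-1},\qquad \beta_{k+1,l+1}\le\beta_{k,l},\qquad \alpha_{k,l+1}\le\alpha_{k-1,l}.$$
Passing from $(k,l)$ to $(k+1,l+1)$ thus strictly increases the left side of (17) and does not increase the right side. This contradiction proves the claim.

**Step 6) The circle.** Let $k+l=d$ and $k+2\le l$, so that $l\ge2n+2$. By (12) and (16), there are $a,b>0$ with
$$H_{k,l-1}-|z_{k,l}|^2=a\omega\,|z_{k-1,l-1}|\,|z_{k,l}|\sin\Delta_{k-1,l-1}\ge0,$$
$$|z_{k+1,l-1}|^2-H_{k,l-1}=b\omega\,|z_{k,l-2}|\,|z_{k+1,l-1}|\sin\Delta_{k,l-2}\ge0 .$$
For $k=0$, the first difference is simply zero. Hence $|z_{k,l}|\le|z_{k+1,l-1}|$, and (14) completes the proof. ∎

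## Appendix B. Proof of Thm. III.6

Put $\gamma(\theta)=\theta/\sin\theta$, so that $\gamma(\theta)=m/(2n)$. The right side of (8) is $n\Gamma(\theta)$, where
$$\Gamma=\theta\cot\frac\theta2+2(\gamma-1)\log\sin\frac\theta2,\qquad \frac{d\Gamma}{d\gamma}=\log\frac{1-\cos\theta}{2}.\tag{18}$$
Thus $\Gamma$ decreases strictly from $\Gamma(0)=2$ to $\Gamma(\pi)=0$.

By passing to subsequences, it suffices to treat two cases. If $\theta\to\theta_*\in[0,\pi)$, then $n\to\infty$, and we must show that
$$n^{-1}\log R_{m,n}\to\Gamma(\theta_*),\qquad 8\pi^2n\,\delta_{m,n}\to2+2\cos\theta_*+\theta_*\sin\theta_*.\tag{19}$$
If $n/m\to0$, then $\pi-\theta\sim2\pi n/m$, and (8)–(9) become
$$\log R_{m,n}\sim\frac{\pi^2n^2}{2m},\qquad\delta_{m,n}\sim\frac1{4m}.\tag{20}$$
We may assume that $m$ is even. Odd $m\ge2n+3$ then follows by monotonicity in $m$, and $m=2n+1$ follows from (7) and Stirling's formula.

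Steps 1–3 prove (19). They use the constrained equilibrium method of Rakhmanov [19] and Dragnev and Saff [20], with the measure written as a mixture of arcsine laws as in [21]. Our constraint has infinite mass, so we give the argument directly.

**Step 1) The limiting measure.** Let $\varpi_b$ be the arcsine probability measure on $[-b,b]$. We have
$$\int\log|z-y|\,d\varpi_b(y)=\log(b/2)+g_b(z),$$
where $g_b=0$ on $[-b,b]$ and $g_b(y)=\operatorname{arcosh}(|y|/b)$ for real $|y|>b$. Define
$$\sigma_\theta=\int_0^\theta\varpi_{\sin\psi}\,d\gamma(\psi),\qquad \kappa=\int_0^\theta\log\frac{\sin\psi}{2}\,d\gamma(\psi),$$
$$U(z)=\int\log|z-y|\,d\sigma_\theta(y),\qquad q(y)=-\frac12\int_0^1\log(1-u^2y^2)\,du .$$
The mass of $n\sigma_\theta$ is $n(\gamma-1)=N+1$. By dominated convergence, $U$ is jointly continuous in $z$ and $\theta\in[0,\pi)$.

For $0<y\le1$, integration by parts and the series of $\arcsin$ give
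$$\int_0^{\pi/2}g_{\sin\psi}(y)\,d\gamma(\psi)=\int_0^y\Big(\frac{\arcsin b}{b}-1\Big)\frac{y\,db}{b\sqrt{y^2-b^2}}=\sum_{r\ge1}\frac{y^{2r}}{2r(2r+1)}=q(y).$$
Consequently, on $[-1,1]$,
$$U(y)-q(y)-\kappa=\int_{\pi/2}^{\theta}g_{\sin\psi}(y)\,d\gamma(\psi).\tag{21}$$

The set of $\psi\in(0,\pi)$ with $\sin\psi>b$ has $d\gamma$-measure
$$\frac{2\arccos b}{b}=\int_b^1\frac{2\,dr}{r\sqrt{r^2-b^2}}.$$
Since $\varpi_b([y,1])=\pi^{-1}\arccos(y/b)$ for $0<y<b$, integration by parts gives
$$\sigma_\pi([y,1])=\frac{2y}{\pi}\int_y^1\frac{dr}{r}\int_y^r\frac{db}{b\sqrt{(b^2-y^2)(r^2-b^2)}}=\int_y^1\frac{dr}{r^2},$$
because the inner integral equals $\pi/(2yr)$. Hence $\sigma_\theta\le dy/y^2$.

Let $S=\{\sin\theta\le|y|\le1\}$ if $\theta>\pi/2$, and let $S=\emptyset$ otherwise. Then $\sigma_\theta=dy/y^2$ on $S$. From (21),
$$U-q\ge\kappa\ \text{ on }\operatorname{supp}\sigma_\theta,\qquad U-q\le\kappa\ \text{ on }[-1,1]\setminus S.\tag{22}$$

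**Step 2) The norm and the zeros.** Put $p(y)=n^Np_N(y/n)$ and
$$\mathcal N=\sum_{|j|>n}j^{-2}\,w(1/j)\,p(n/j)^2 .$$
The polynomial $p$ minimizes this sum among monic polynomials of degree $N$. A Riemann sum estimate gives $\log w(1/j)=-2nq(n/j)+O(\log n)$ uniformly for $|j|>n$.

For $j\ge n$, let $\Phi(j)=n\sigma_\theta([n/j,1])$. Its increments are at most $1$, and they equal $1$ while $n/j\in S$. It increases from $0$ to $(N+1)/2$ without reaching that value. Select the two nodes $\pm n/j$ whenever $\lfloor\Phi(j)\rfloor>\lfloor\Phi(j-1)\rfloor$.

This selects $2\lfloor N/2\rfloor$ nodes, including every node in $S$. Each lies within $1/n$ of $\operatorname{supp}\sigma_\theta$. Since $\gamma'(\psi)=O(\psi)$ near $0$,
$$\sigma_\theta([0,y])\le y\int_0^\theta\frac{d\gamma(\psi)}{\sin\psi}=O(y).$$
The selected indices are therefore $O(n^2)$.

Let $T_1$ be the monic polynomial of degree $N$ whose zeros are the selected nodes, together with $0$ if $N$ is odd. Let $T_2$ be the monic polynomial whose zeros are the selected nodes and the two nodes $\pm n/n^3$. It has degree $N+1$ or $N+2$. For large $n$, its zeros are at least $n^{-5}$ apart.

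The zero-counting function of each $T_r$ differs from the distribution function of $n\sigma_\theta$ by $O(1)$. Integrating $\log|z-y|$ by parts against this difference gives
$$\log|T_r(z)|=nU(z)+O\big(\log(3/|\operatorname{Im}z|)\big)\qquad(|z|\le2,\ z\notin\mathbb R).\tag{23}$$
For $y\in[-1,1]$, it follows that $|T_1(y)|\le|T_1(y+i/n)|\le e^{nU(y)+o(n)}$. Since $T_1$ vanishes at the nodes in $S$, minimality and (22) give
$$\mathcal N\le e^{2n\kappa+o(n)}.$$

Let $y=n/j$ be a zero of $T_2$. Averaging (23) over the circle of radius $n^{-5}/2$ about $y$ gives $\log|T_2'(y)|=nU(y)+o(n)$. Also $|p(y)|\le|j|\sqrt{\mathcal N/w(1/j)}$. Lagrange interpolation and (22) now yield
$$\Big|\frac{p(z)}{T_2(z)}\Big|=\Big|\sum_{T_2(y)=0}\frac{p(y)}{T_2'(y)(z-y)}\Big|\le\frac{\sqrt{\mathcal N}\,e^{-n\kappa+o(n)}}{\operatorname{dist}(z,[-1,1])}.\tag{24}$$
At infinity, $p/T_2$ behaves like $z^{-1}$ or $z^{-2}$. Its maximum modulus on $|z|=2$ is therefore at least $1/4$. Together with the upper bound, this proves
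$$\log\mathcal N=2n\kappa+o(n).\tag{25}$$

From now on, $U$ and $\kappa$ refer to $\theta_*$. Let $\sigma^*$ be a weak limit of the measures with mass $1/n$ at each zero $nx_\nu$ of $p$. It has the same mass as $\sigma_{\theta_*}$. The function
$$\int\log|z-y|\,d\sigma^*(y)-U(z)$$
is harmonic outside $[-1,1]$, including at infinity, where it vanishes. By (24) and (25), it is nonpositive. It therefore vanishes identically, so the two measures have the same moments and $\sigma^*=\sigma_{\theta_*}$.

By (4), $\log(1-y)$ is uniformly integrable for the zero measures. Hence also
$$n^{-1}\log p(1)\to U(1).\tag{26}$$

**Step 3) Proof of (19).** The second moment of $\varpi_b$ is $b^2/2$. Formula (5) therefore gives
$$4\pi^2n\,\delta_{m,n}\to2-\frac12\int_0^{\theta_*}(\sin\psi-\psi\cos\psi)\,d\psi=1+\cos\theta_*+\tfrac12\theta_*\sin\theta_* .$$

On the support of $\mu_n$, we have $\frac12\le(1-nx)^{-1}\le n+1$. Also $q(1)=1-\log2$. Combining (6), (25), and (26) with Stirling's formula, we get
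$$n^{-1}\log R_{m,n}\to\log4+U(1)+2\max\{0,\ \kappa+q(1)-U(1)\}.$$
This limit is continuous in $\theta_*$ and equals $2$ at $\theta_*=0$. By (21), the maximum is positive exactly when $\theta_*<\pi/2$. Moreover,
$$\frac{d\kappa}{d\gamma}=\log\frac{\sin\theta_*}2,\qquad \frac{dU(1)}{d\gamma}=\log\frac{1+|\cos\theta_*|}{2}.$$
On both sides of $\pi/2$, the derivative of the limit with respect to $\gamma$ is therefore $\log((1-\cos\theta_*)/2)$. By (18), the limit is $\Gamma(\theta_*)$.

**Step 4) Proof of (20).** Let $n/m\to0$. The Bernstein coefficients of $t(1-t)$ in $\mathbb P_M$ are $j(M-j)/(M(M-1))$. Theorem III.3 thus gives $\delta_{m,n}\le1/(4(M-1))$.

Put $\omega=2\pi n$, and expand $\log\Pi_{j,M-j}$ in the power sums of the reciprocals of its zeros. These sums are real, so odd powers do not affect the modulus at $i\omega$. By (1) and Lemma II.3, uniformly in $j$,
$$\log|\Pi_{j,M-j}(i\omega)|=\frac{\omega^2}{2}\,\frac{j(M-j)}{M^2(M-1)}+O\Big(\frac{\omega^4}{M^3}\Big).$$
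With Theorem III.3 and symmetry, this gives $\log R_{m,n}\le(1+o(1))\pi^2n^2/(2m)$.

For the lower bounds, note that $\mu_{n+1}=(1-(n+1)^2x^2)\mu_n$. Let $\tilde p_{N-2}$ be the monic orthogonal polynomial of degree $N-2\ge0$ for $\mu_{n+1}$. Christoffel's formula [16, Sec. 2.5] reads
$$\big(x^2-(n+1)^{-2}\big)\tilde p_{N-2}=p_N-\tau p_{N-2},\qquad \tau=\frac{p_N(1/(n+1))}{p_{N-2}(1/(n+1))}>0 .$$
Comparing the coefficients of $x^{N-2}$ and using (5), we obtain
$$\delta_{m-2,n+1}=\delta_{m,n}-\frac{\tau}{2\pi^2}<\delta_{m,n}.\tag{27}$$
So at fixed even $d$, the overshoot decreases as $n$ increases.

In the range of (19), the product $d\,\delta_{m,n}$ tends to
$$\Theta(\theta_*)=\frac{(1+\gamma(\theta_*))(2+2\cos\theta_*+\theta_*\sin\theta_*)}{4\pi^2}.$$
We have $\Theta(0)=2/\pi^2$, and $\Theta(\theta)\to1/4$ as $\theta\to\pi$. If $n/m\to0$, use (27) to raise $n$ to $\lfloor\eta d\rfloor$ at fixed $d$, apply (19), and let $\eta\to0$. This gives $\liminf d\,\delta_{m,n}\ge1/4$, which proves the second half of (20).

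Finally, $\binom{2n}{n}=\prod_{j>n}(1-n^2/j^2)^{-1}$. Let $x_\nu^+$ list the positive zeros of $p_N$ in decreasing order, padded with zeros, and put $f(r)=-\log(1-n^2r)$. Since $f'\ge n^2$, (4)–(6) give
$$\log R_{m,n}\ge\sum_{\nu\ge1}\Big[f\big((n+\nu)^{-2}\big)-f\big((x_\nu^+)^2\big)\Big]\ge2\pi^2n^2\delta_{m,n}.$$
This completes (20), and with it (8) and (9).

**Step 5) The two consequences.** We have $n\Gamma=2\gamma\Gamma\cdot n^2/m$. The function $2\gamma\Gamma$ is positive and continuous on $(0,\pi)$, with limits $4$ and $\pi^2/2$ at the ends. This proves (a). By (27), $\Theta$ is nondecreasing, so it lies between its limits $2/\pi^2$ and $1/4$. This proves (b). ∎

## Appendix C. Proof of Thm. IV.1

A feasible pair of Problem $P_{m,n}$ satisfies (10) and lies in the convex hull of its control points. It is therefore feasible for Problem $P$, and $J_{m,n}\ge J^*$.

Fix $\eta>0$. A convex combination of a nearly optimal pair and the pair of Assumption 2 gives a feasible pair with values in the interior of $\mathcal K$ and cost below $J^*+\eta$. We approximate it by an exact solution of (10) in a fixed mixed space.

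By Brunovský's theorem [22], an invertible constant linear change of $(\mathbf x,\mathbf u)$, consisting of changes of coordinates and state feedback, splits the system into chains
$$\dot x_j=x_{j+1}+w_j\qquad(1\le j\le r).$$
Here $x_{r+1}$ is a control, and any remaining controls do not enter the dynamics. This change preserves every $\mathcal V_{m,n}$.

Each chain has the particular solution $x_1=0$, $x_{j+1}=\dot x_j-w_j$, whose components lie in $\mathcal V_{m_0,n_0}$. After subtracting it, the chain is $(y,\dot y,\dots,y^{(r)})$ with $y\in\mathcal C^r$. Approximate $y$ in $\mathcal C^r$ by polynomials with the same derivatives of order less than $r$ at both endpoints. Approximate the remaining controls uniformly by polynomials.

We obtain a pair $\mathbf v$, with components in some $\mathcal V_{m_1,n_0}$, that satisfies (10), takes values in the interior of $\mathcal K$, and costs less than $J^*+2\eta$. The convex hull of its range is a compact subset of that interior. By Corollary III.4(b), all its control points lie in $\mathcal K$ once $m$ exceeds a bound independent of $n$. Hence $J_{m,n}<J^*+2\eta$ for all such $m$ and all $n_0\le n<m/2$. ∎

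## References

[1] Mudrik, L., Kragelund, S., and Kaminer, I., "Mixed Bernstein-Fourier Approximants for Optimal Trajectory Generation with Periodic Behavior," arXiv:2504.17969, 2025.

[2] Cichella, V., Kaminer, I., Walton, C., Hovakimyan, N., and Pascoal, A., "Optimal Multivehicle Motion Planning Using Bernstein Approximants," *IEEE Transactions on Automatic Control*, Vol. 66, 2021.

[3] Kielas-Jensen, C., Cichella, V., Berry, T., Kaminer, I., Walton, C., and Pascoal, A., "Bernstein Polynomial-Based Method for Solving Optimal Trajectory Generation Problems," *Sensors*, Vol. 22, 2022.

[4] Ispiryan, M., Makaryan, V., Poghosyan, L., and Bakaryan, T., "Beyond Periodicity: Fourier Methods for Optimal Control," arXiv:2610.17386, 2026.

[5] Carnicer, J. M., and Peña, J. M., "Totally Positive Bases for Shape Preserving Curve Design and Optimality of B-Splines," *Computer Aided Geometric Design*, Vol. 11, 1994.

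[6] Carnicer, J. M., Mainar, E., and Peña, J. M., "Critical Length for Design Purposes and Extended Chebyshev Spaces," *Constructive Approximation*, Vol. 20, 2003, pp. 55–71.

[7] Mazure, M.-L., "Chebyshev Spaces and Bernstein Bases," *Constructive Approximation*, Vol. 22, 2005.

[8] Peña, J. M., "Shape Preserving Representations for Trigonometric Polynomial Curves," *Computer Aided Geometric Design*, Vol. 14, 1997.

[9] Carnicer, J. M., Mainar, E., and Peña, J. M., "Critical Lengths of Cycloidal Spaces Are Zeros of Bessel Functions," *Calcolo*, Vol. 54, 2017.

[10] Beccari, C. V., Casciola, G., and Mazure, M.-L., "Critical Length: An Alternative Approach," arXiv:1904.09253, 2019.

[11] Novak, J., "Topological Expansion of Oscillatory BGW and HCIZ Integrals at Strong Coupling," arXiv:2203.10746, 2022.

[12] Claeys, T., and Wielonsky, F., "On Sequences of Rational Interpolants of the Exponential Function with Unbounded Interpolation Points," arXiv:1112.2887, 2011.

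[13] Saff, E. B., and Varga, R. S., "On the Zeros and Poles of Padé Approximants to $e^z$. II," *Padé and Rational Approximation*, Academic Press, 1977, pp. 195–213.

[14] Beccari, C. V., Casciola, G., and Mazure, M.-L., "Dimension Elevation Is Not Always Corner-Cutting," *Applied Mathematics Letters*, Vol. 109, 2020, 106529.

[15] Aldaz, J. M., Kounchev, O., and Render, H., "Shape Preserving Properties of Generalized Bernstein Operators on Extended Chebyshev Spaces," arXiv:0805.1614, 2008.

[16] Szegő, G., *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[17] Baker, G. A., and Graves-Morris, P., *Padé Approximants*, 2nd ed., Cambridge University Press, 1996.

[18] Berestycki, H., and Nirenberg, L., "On the Method of Moving Planes and the Sliding Method," *Boletim da Sociedade Brasileira de Matemática*, Vol. 22, 1991.

[19] Rakhmanov, E. A., "Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable," *Sbornik: Mathematics*, Vol. 187, 1996.

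[20] Dragnev, P. D., and Saff, E. B., "Constrained Energy Problems with Applications to Orthogonal Polynomials of a Discrete Variable," *Journal d'Analyse Mathématique*, Vol. 72, 1997.

[21] Kuijlaars, A. B. J., and Van Assche, W., "The Asymptotic Zero Distribution of Orthogonal Polynomials with Varying Recurrence Coefficients," *Journal of Approximation Theory*, Vol. 99, 1999.

[22] Brunovský, P., "A Classification of Linear Controllable Systems," *Kybernetika*, Vol. 6, 1970.
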